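# The Price in Components of Improving the Factor Three for Low-Rank Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Histogram estimators built from nonnegative PARAFAC or Tucker decompositions of rank $k$ need far fewer samples than the standard histogram. In exchange, their $L^1$ error is only guaranteed to be about three times that of the best rank-$k$ histogram. We study how many components an estimator must use to lower this factor. Fix the dimension $d\ge2$, and let $k$ and the number of bins per dimension $b$ be large. For every $c<3$ there is a $\gamma>0$ such that no estimator with at most $\min\{\exp(k^\gamma),b^\gamma\}$ components attains factor $c$, with small additive error, over all densities. This holds at every sample size. If the target is itself a histogram on the same bins, it holds for up to $b^{d-\eta}$ samples, for any fixed $\eta>0$. In the other direction, factor $2$ with any fixed additive error is attained using $\exp(O(\min\{k^{1-1/d},\log b\}))$ components and $O(bk)$ samples, or $O(bk+k^d)$ samples for the Tucker model. For small additive error and every factor in $[2,2.15)$, this number of components is optimal up to the constant in the exponent.

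## 1 Introduction

A *multi-view histogram* is a density on $[0,1)^d$ of the form
$$\sum_{i=1}^k w_i f_{i,1}(x_1)\cdots f_{i,d}(x_d),$$
where $w$ is a probability vector and each $f_{i,j}$ is a one-dimensional histogram with $b$ equal bins. A *Tucker histogram* has the form
$$\sum_{S\in[k]^d}W_S f_{1,S_1}(x_1)\cdots f_{d,S_d}(x_d),$$
where $W$ is a probability tensor. We denote these classes by $\mathcal H^k_{d,b}$ and $\widetilde{\mathcal H}^k_{d,b}$.

Vandermeulen [18] showed that roughly $bk$ samples from an arbitrary density $p$ suffice to find $V_n\in\mathcal H^k_{d,b}$ such that, with high probability,
$$\|V_n-p\|\le 3\min_{q\in\mathcal H^k_{d,b}}\|p-q\|+\varepsilon. \tag{1}$$
The Tucker analogue takes roughly $bk+k^d$ samples, while the standard histogram takes $b^d$. He also showed that these sample sizes are nearly optimal when $k\le b$.

This leaves the factor $3$. It matters because the target is not assumed to have low rank, so the first term of (1) may well be the larger one. Estimators with unrestricted output can attain factor $2$ [8], but their output need not have low rank. A natural compromise is to compete with $k$ components while fitting $K>k$ components. One might hope that $K=2k$, or $K$ polynomial in $k$, is enough.

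In Section 2 we show that it is not. Fix $d\ge2$ and a sufficiently small additive error, and let $b$ and $k$ be large.

- Every factor $c<3$ requires $K>\min\{\exp(k^\gamma),b^\gamma\}$ for some $\gamma=\gamma(c,d)>0$, at any sample size. In particular the $3$ in (1) is optimal when $k\to\infty$ and $k$ is at most a small power of $b$.
- For every $c\in[2,2.15)$, the number of components that is necessary and sufficient satisfies
$$\log K=\Theta\big(\min\{k^{1-1/d},\log b\}\big).$$
The upper bound uses no more samples than (1).

Thus a better factor is free in samples but very expensive in components. The lower bounds persist for targets that are histograms on the same bins, unless the sample size is almost $b^d$.

### 1.1 Previous Work

Finite-sample versions of (1), again with factor $3$, appear in [19]. Rates for estimating low-rank probability matrices and tensors are studied in [10, 17]. We know of no earlier result on how the approximation factor depends on the nonnegative rank of the estimate.

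The factor $3$ comes from the minimum distance estimate of Yatracos [22]. Bousquet, Kane and Moran [8] constructed pairs of densities showing that it is optimal for estimators that must output a candidate. They also showed that unrestricted estimators attain factor $2$, which is optimal by [9]. The sample complexity of factor $2$ was reduced in [7] and determined in [2, 16]. We use the result of [16].

The closest lower bound is due to Aamand, Aliakbarpour, Chen and Silwal [1], who showed that mixtures of $m$ given candidates cannot beat $3-2/m$. We borrow from [1, 8, 9] the idea of hiding a perturbation behind rare spikes, and from [1] the use of many disjointly supported perturbations. Their examples do not constrain our estimators, since the candidates are one-dimensional step functions and a single separable component can represent any histogram on their steps. We must exclude every nonnegative tensor of rank $K$, whether or not it is built from the candidates.

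The exponent $1-1/d$ is known from the communication complexity of set disjointness under product distributions. See [5, 6] for two parties and [11] for $d$ parties, and [4] for a related lower bound on sampling disjoint sets. Our examples use an input distribution of this kind, and our upper bound follows the two-phase outline of those protocols. Sharp approximation factors need more than the hardness of disjointness, so we control the law of the number of intersections inside a product set.

For this we use the density-restoring partition of [14]. The resulting picture is akin to the junta theorem of [13]. Other ideas that we adapt are cut norm sampling [3], weak regularity [12], sparse disjointness testing [15], soft covering [21], and moment matching for Poisson mixtures [20].

## 2 Theoretical Results

### 2.1 Notation

Throughout, $d\ge2$ is fixed and norms are $L^1$ or $\ell^1$. Let $\mathcal D_d$ be the set of densities on $[0,1)^d$, and $\mathcal H_{d,b}$ the set of histograms with $b$ bins per dimension. We identify histograms with probability tensors when convenient. A *box* is a product of $d$ arbitrary sets. The *rank* of a nonnegative tensor is the least number of nonnegative separable tensors that sum to it. Note that
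$$\mathcal H^k_{d,b}\subset\widetilde{\mathcal H}^k_{d,b}\subset\mathcal H^{k^d}_{d,b}.$$

We write $\mathcal R^k_{d,b}$ for either model, and put $\dim\mathcal R=bk$ for the multi-view model and $\dim\mathcal R=bk+k^d$ for the Tucker model. By a volume argument, the simplex in $\mathbb R^b$ has an $\varepsilon$-net of size $(3/\varepsilon)^b$ for $\varepsilon\le1$. Covering the weights to within $\varepsilon/2$ and each factor to within $\varepsilon/(2d)$, as in [18], gives an $\varepsilon$-net $Q\subset\mathcal R^k_{d,b}$ with
$$\log|Q|\le C(d,\varepsilon)\dim\mathcal R. \tag{2}$$

Let $\mathbb N_0=\{0,1,\dots\}$. We use multi-index notation on $\mathbb N_0^r$, so $\binom t\alpha=\prod_a\binom{t_a}{\alpha_a}$. Every function on $\mathbb N_0^r$ has a Newton expansion
$$\varphi(t)=\sum_{\alpha\le t}\widehat\varphi(\alpha)\binom t\alpha,\qquad \widehat\varphi(\alpha)=\sum_{t\le\alpha}(-1)^{|\alpha-t|}\binom\alpha t\varphi(t).$$
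A *positive polynomial* of degree at most $L$ is a function on $\{\pm1\}\times\mathbb N_0^r$ of the form $\sum_{|\alpha|\le L}c_{\xi,\alpha}\binom t\alpha$ with all $c_{\xi,\alpha}\ge0$. For a function $\varphi$ on this set, $\mathbb E\varphi$ means $\mathbb E\varphi(\xi,Z)$. Here $\xi$ is a uniform sign, and $Z$ is an independent vector of $r$ independent Poisson variables of mean one.

Define
$$w_\alpha(t)=\frac{(-1)^{|\alpha-t|+1}}{(\alpha-t)!}\,\mathbf 1(t\le\alpha).$$
Then $|w_\alpha|\le1$. The binomial theorem and the identity $\mathbb E[\varphi(Z)\binom Zv]=\mathbb E\varphi(Z+v)/v!$ give, for $v\in\mathbb N_0^r$,
$$\mathbb E\,w_\alpha(Z+v)=-e^{-r}\mathbf 1(v=\alpha),\qquad \mathbb E\Big[w_\alpha(Z)\binom Zv\Big]=0\quad\text{if }v\ne\alpha. \tag{3}$$
A *test function* is a function $w(\xi,t)=w_{\alpha(\xi)}(t)$, for some multi-indices $\alpha(1)$ and $\alpha(-1)$.

Finally, for $2\le c<3$ put
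$$\gamma_c=\frac{1-1/d}{L_c},\qquad L_c=\begin{cases}1,&c<2.15,\\ 10\lceil\log_2(20/(3-c))\rceil,&c\ge2.15.\end{cases}$$

### 2.2 Preliminary Results

Proofs not given in the main text are in the appendix. The first three lemmas build the hard examples.

Let $s=M^{d-1}$, and let $Y^1,\dots,Y^d$ be independent uniform $r\times s$ arrays with entries in $[M]$. A position is a *hit* if all $d$ arrays agree there. Let $T_a$ be the number of hits in row $a$. The vector $T$ has independent Binomial$(s,1/s)$ coordinates, so it converges in law to $Z$ as $M\to\infty$.

**Lemma 2.1.** *For all $r$, $\alpha$ and $\theta>0$ there is a $\kappa>0$ such that, for all large $M$ and all boxes $R$,*
$$\mathbb E\big[(w_\alpha(T)-\theta)\mathbf 1_R(Y^1,\dots,Y^d)\big]\le e^{-\kappa s}.$$

The reason is that a large box splits mostly into pieces on which $T$ is close in law to $Z$ plus a constant, so (3) applies. Sampling $b$ arrays for each axis transfers this to histograms.

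**Lemma 2.2.** *Fix $r,L\ge1$, $\theta\in(0,1)$, a test function $w$, and a finite set $\Phi$ of functions of polynomial growth on $\{\pm1\}\times\mathbb N_0^r$. There is an $a>0$ such that, for all large $b$ and $k$, some map $\zeta:[0,1)^d\to\{\pm1\}\times\mathbb N_0^r$, constant on bins, has the following properties.*

1. *$|\int\varphi(\zeta)-\mathbb E\varphi|\le\theta$ for all $\varphi\in\Phi$.*
2. *$\varphi(\zeta)$ has rank at most $k$ for every positive polynomial $\varphi$ of degree at most $L$.*
3. *If $K\le\min\{\exp(ak^{(1-1/d)/L}),b^{1/(21d)}\}$ and $V\in\mathcal H^K_{d,b}$, then $\int_Gw(\zeta)V\le2\theta$ for some set $G$ of measure at least $1-\theta$.*

Next we choose low-rank candidates $q_i$ around a center $g$ which the test function separates from every histogram of rank $K$.

**Lemma 2.3.** *For $2\le c<3$ there are $m\in\mathbb N$, $\pi\in(0,1/2)$ and $\delta_0,c_1,C_1>0$ with the following property. Given $\delta\in(0,\delta_0]$ and $D\in\mathbb N$, there are $a,C_2>0$ such that, for all large $b$ and $k$, there exist a positive $g\in\mathcal H_{d,b}$ and positive multiples $q_1,\dots,q_m$ of elements of $\mathcal H^k_{d,b}$ satisfying:*

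1. *$|q_i-g|\le C_1\delta g$ for all $i$, and $\int g^{D+1}\le C_2$.*
2. *If $K\le\min\{\exp(ak^{\gamma_c}),b^{1/(21d)}\}$ and $V\in\mathcal H^K_{d,b}$, then at least $m/3$ indices $i$ satisfy*
$$(1-2\pi)\|V-q_i\|+\|g-q_i\|\ge c\Big(\|g-q_i\|+\big|\|q_i\|-1\big|\Big)+c_1\delta. \tag{4}$$

The remaining lemmas serve the upper bound. Call $F:\mathbb R_+^m\to\mathbb R_+$ *admissible* if it is Lipschitz and $F(\lambda z)=\lambda F(z)$ for $\lambda\ge0$. We apply such functions to tensors entrywise.

**Lemma 2.4.** *For each $\varepsilon>0$ there is a finite family of admissible functions with the following property. For every probability tensor $U$ and every finite nonempty set $Q$ of probability tensors, there are $F$ in the family and $q_1,\dots,q_m\in Q$ such that $V=F(q_1,\dots,q_m)$ satisfies*
$$\big|\|V\|-1\big|\le2\varepsilon,\qquad\|V-q\|\le\|U-q\|+4\varepsilon\quad\text{for all }q\in Q.$$

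**Lemma 2.5.** *For admissible $F$ and $\varepsilon>0$ there is a $C=C(F,d,\varepsilon)$ such that, for all $b,k$ and all $q_1,\dots,q_m\in\widetilde{\mathcal H}^k_{d,b}$, the tensor $F(q_1,\dots,q_m)$ is within $\varepsilon$ of a nonnegative tensor of rank at most $\exp(Ck^{1-1/d})$.*

We also use the statistical part of the main theorem of Kale, Shaeiri and Talwar.

**Lemma 2.6 ([16]).** *Let $Q$ be a finite set of distributions on a finite set, and let $\varepsilon,\delta\in(0,1/2)$. There is a randomized algorithm which, from $O(\varepsilon^{-2}\log(|Q|/\delta))$ samples of any distribution $P$, outputs a distribution $U$ such that, with probability at least $1-\delta$, $\|U-q\|\le\|P-q\|+\varepsilon$ for all $q\in Q$.*

### 2.3 Main Theoretical Results

An estimator $V_n$ is a possibly randomized function of $n$ independent samples from $p$. Our lower bound allows the estimator the larger Tucker class and asks it to compete only with the smaller multi-view class. It therefore applies to both models.

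**Theorem 2.1.** *Let $2\le c<3$ and $0<\eta<1$. There are $a,\varepsilon,k_0>0$, depending only on $c,d,\eta$, such that the following holds. Let $b,k\ge k_0$, let $B$ be a multiple of $b$, and suppose*
$$K\le\min\big\{\exp(ak^{\gamma_c}),\ b^{1/(21d^2)}\big\},\qquad n\le B^{d-\eta}.$$
*Then every estimator $V_n\in\widetilde{\mathcal H}^K_{d,b}$ satisfies*
$$\sup_{p\in\mathcal H_{d,B}}P\Big(\|V_n-p\|>c\min_{q\in\mathcal H^k_{d,b}}\|p-q\|+\varepsilon\Big)\ge\frac14 .$$

Taking $B=b$ gives targets that are histograms on the estimator's own bins. Taking $B$ large shows that, over $\mathcal D_d$, no sample size suffices.

The next theorem matches Theorem 2.1 for $c<2.15$, where $\gamma_c=1-1/d$.

**Theorem 2.2.** *For every $\varepsilon>0$ there is a $C=C(d,\varepsilon)$ such that the following holds for all $b,k$ and $\delta\in(0,1/2)$. If*
$$\log K\ge C\min\{k^{1-1/d},\log b\},\qquad n\ge C\big(\dim\mathcal R+\log(1/\delta)\big),$$
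*then some estimator $V_n\in\mathcal H^K_{d,b}$ satisfies*
$$\sup_{p\in\mathcal D_d}P\Big(\|V_n-p\|>2\min_{q\in\mathcal R^k_{d,b}}\|p-q\|+\varepsilon\Big)\le\delta .$$

*Proof.* It suffices to obtain additive error $11\varepsilon$ for $\varepsilon<1/3$. Take the net $Q$ from (2). Let $\bar p$ be the average of $p$ over bins, so that $\|\bar p-q\|\le\|p-q\|$ for $q\in Q$. Apply Lemma 2.6 to the bin indices of the samples. With probability at least $1-\delta$ it returns $U$ with $\|U-q\|\le\|p-q\|+\varepsilon$ for all $q\in Q$.

If $K\ge b^d$, output $U$. Otherwise apply Lemma 2.4 to $U$, apply Lemma 2.5 to the result, and normalize. The family in Lemma 2.4 is finite, so the rank is at most $\exp(Ck^{1-1/d})$ with $C=C(d,\varepsilon)$. Normalizing moves the tensor by at most $3\varepsilon$.

In both cases $\|V_n-q\|\le\|p-q\|+9\varepsilon$, and hence $\|V_n-p\|\le2\|p-q\|+9\varepsilon$, for all $q\in Q$. Choose $q$ within $\varepsilon$ of a best approximation to $p$. ∎

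We now restate these results in the asymptotic form used in [18]. Let $b,k,K$ depend on $n$, with $b,k\to\infty$. Say that *factor $c$ is attainable* if there are estimators $V_n\in\mathcal R^K_{d,b}$ such that, for all $\varepsilon>0$,
$$\sup_{p\in\mathcal D_d}P\Big(\|V_n-p\|>c\min_{q\in\mathcal R^k_{d,b}}\|p-q\|+\varepsilon\Big)\to0.$$

**Corollary 2.1.** *If $K\le b^{1/(21d^2)}$ and $\log K\le k^{o(1)}$, then no factor below $3$ is attainable. In particular, the constant $3$ in Theorems 2.1 and 2.2 of [18] is optimal when $k\le b^{1/(21d^2)}$.*

**Corollary 2.2.** *Let $2\le c<2.15$, $n/\dim\mathcal R\to\infty$ and $\ell=\min\{k^{1-1/d},\log b\}$. Factor $c$ is attainable if $(\log K)/\ell\to\infty$, and is not attainable if $(\log K)/\ell\to0$.*

The negative statements follow from Theorem 2.1 with $B$ large. The positive one follows from Theorem 2.2 by letting $\varepsilon$ and $\delta$ decrease sufficiently slowly.

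### 2.4 Discussion

Consider a target in $\mathcal H_{d,b}$, a small fixed additive error, and $k$ growing slowly with $b$. One would like an estimator with a sample size near $bk$, a number of components polynomial in $k$, and a factor below $3$. Any two of these are available. The estimator of [18] gives up the factor, and Theorem 2.2 gives up the number of components. Projecting the standard histogram onto $\mathcal H^k_{d,b}$ in $L^1$ attains factor $1$ with $O(b^d)$ samples. Theorem 2.1 shows that all three cannot be had together, and that the exponent $d$ in the last option cannot be reduced.

When $B=b$ the lower bound also covers mixtures of $K$ arbitrary separable densities. Averaging such an estimate over bins keeps its components separable and does not increase its error.

For $2.15\le c<3$ we do not determine the exact exponent of $k$ in $\log K$. For large $b$ it lies between $\gamma_c$, which has order $1/\log(2/(3-c))$, and $1-1/d$. The number $2.15$ comes from a simple example and has not been optimized. We make no claim of computational efficiency for Theorem 2.2.

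## 3 Conclusion

When $k$ is large but small relative to $b$, the factor $3$ for low-rank histograms cannot be lowered by a better analysis, by more data, or by polynomially many extra components. It can be lowered to $2$ with no additional data, and for a small fixed additive error this takes $\exp(\Theta(\min\{k^{1-1/d},\log b\}))$ components.

## A Proofs Omitted from Main Text

Symbols introduced inside a proof are local to it.

### Proof of Lemma 2.1

Write $w=w_\alpha$, and let $\chi>0$ be small. Call a nonempty set of arrays *spread off $I$* if two conditions hold. First, its elements agree on the positions in $I$. Second, a uniform element $Y$ satisfies $P(Y_J=y)\le(e^\chi/M)^{|J|}$ for all $y$ and all sets of positions $J$ disjoint from $I$.

**Step 1: spread boxes.** We claim that the following holds for some $\chi>0$ and all large $M$. If $A_j$ is spread off $F\cup I_j$ for each $j$, where $|F|\le\chi s$ and $\sum_j|I_j|\le\sqrt M$, then
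$$\mathbb E[w(T)\mid A_1\times\dots\times A_d]\le\theta. \tag{5}$$
It suffices to show that the left side has $\limsup$ at most $0$ along any sequence of such boxes with $\chi\to0$ and $M\to\infty$. The arrays remain independent under the conditioning.

The positions in $F\cup\bigcap_jI_j$ contribute a constant vector $v\in\mathbb N_0^r$ to $T$. At every other position of $\bigcup_jI_j$ some array is spread, so a hit has probability at most $e^\chi/M$. The probability of any such hit is at most $e^\chi/\sqrt M\to0$.

Let $T'$ count the hits at the remaining positions, of which each row has $(1-o(1))s$. Let $J$ be a set of $u$ such positions. The functions $\rho_j(y)=M^uP(Y^j_J=y)$ have average $1$ and lie in $[0,e^{\chi u}]$. All positions of $J$ are hits with probability $s^{-u}\operatorname{avg}_y\prod_j\rho_j(y)$. Applying $\prod_j z_j\ge1-\sum_j(1-z_j)$ to $z_j=e^{-\chi u}\rho_j$ gives
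$$1-d(1-e^{-\chi u})\le\operatorname{avg}_y\prod_j\rho_j(y)\le e^{d\chi u}.$$
So every joint factorial moment of $T'$ tends to $1$. Hence $T'\to Z$ in law, and therefore in total variation because the laws are discrete. The left side of (5) is thus $\mathbb Ew(Z+v)+o(1)$, uniformly in $v$. The claim follows from (3). Fix this $\chi$.

**Step 2: partitioning one side.** Let $A$ be a nonempty set of arrays that agree on $F$. Choose an inclusion-maximal set $I$, disjoint from $F$, on which some pattern has frequency at least $(e^\chi/M)^{|I|}$ in $A$. The empty set qualifies, so $I$ exists. By maximality, the arrays of $A$ with this pattern form a set that is spread off $F\cup I$. Remove them and repeat.

This partitions $A$ into sets $A^l$ that are spread off $F\cup I^l$. Comparison with the harmonic series gives
$$\sum_l(e^\chi/M)^{|I^l|}\le\sum_l\frac{|A^l|}{|A^l|+|A^{l+1}|+\cdots}\le1+\log|A|\le1+rs\log M. \tag{6}$$

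**Step 3: induction.** Let $Y_F$ denote the entries of all $d$ arrays on $F$. We prove by downward induction on $|F|$ that, for all $z$ and all boxes $R$,
$$\mathbb E[(w(T)-\theta)\mathbf 1_R\mid Y_F=z]\le e^{\chi(|F|-\chi s)/2}. \tag{7}$$
This is trivial when $|F|\ge\chi s$. Otherwise, intersect $R$ with $\{Y_F=z\}$ and partition each side as in Step 2. Consider one of the resulting boxes, with newly fixed sets $I_1,\dots,I_d$, and put $u=\sum_j|I_j|$.

If $u\le\sqrt M$, its contribution is nonpositive by (5).

If $u>\sqrt M$, condition further on $Y_I$, where $I=\bigcup_jI_j$. The values compatible with the $d$ fixed patterns have total probability $M^{-u}$. Since $1\le|I|\le u$, the induction hypothesis bounds the contribution by $M^{-u}e^{\chi(|F|+u-\chi s)/2}$.

By (6), the total is at most
$$e^{\chi(|F|-\chi s)/2}\cdot e^{-\chi\sqrt M/2}(1+rs\log M)^d.$$
This proves (7) for large $M$. Take $F=\emptyset$ and $\kappa=\chi^2/2$. ∎

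### Proof of Lemma 2.2

**Step 1: sampling an axis.** Let $\psi$ be a function on a product of finite probability spaces $\Omega_1\times\dots\times\Omega_d$, with values in $[-2,2]$. Put $\operatorname{box}(\psi)=\max_R\mathbb E[\psi\mathbf 1_R]$, the maximum over boxes. Replace $\Omega_1$ by $b$ independent samples $\omega_1,\dots,\omega_b$, each of weight $1/b$. We claim that $\operatorname{box}(\psi)$ increases by at most $b^{-1/5}$, with probability tending to $1$ as $b\to\infty$, uniformly in $\psi$ and the spaces.

Let $m=\lceil\sqrt b\rceil$. For a tuple $\mathbf a\in[b]^m$, let $\psi_{\mathbf a}$ be the average of the slices $\psi(\omega_i,\cdot)$ over the entries $i$ of $\mathbf a$. Let $R_{\mathbf a}$ be a box in the other $d-1$ coordinates that maximizes $\mathbb E[\psi_{\mathbf a}\mathbf 1_R]$, chosen as a function of $\psi_{\mathbf a}$.

Let $A\subset[b]$ be nonempty. A second moment bound gives some $\mathbf a\in A^m$ for which $\psi_{\mathbf a}$ is within $2/\sqrt m$ in $L^1$ of the average slice over $A$. So every box with first side $A$ has value at most
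$$\frac1b\sum_{i=1}^b\big(\mathbb E[\psi(\omega_i,\cdot)\mathbf 1_{R_{\mathbf a}}]\big)_++\frac4{\sqrt m}.$$
Fix $\mathbf a$ and condition on the samples it indexes. The other summands are independent, lie in $[0,2]$, and have mean at most $\operatorname{box}(\psi)$. By Hoeffding's inequality, the average exceeds $\operatorname{box}(\psi)+2m/b+b^{-1/5}/2$ with probability at most $\exp(-b^{3/5}/8)$. A union bound over the $b^m$ tuples proves the claim.

**Step 2: construction.** Let $M$ be the largest integer with $2(1+rM^d)^L\le k$. Then $s=M^{d-1}$ has order $k^{(1-1/d)/L}$. Give each of the $b$ intervals on each axis an independent uniform array. Give each interval on the first axis an independent uniform sign as well. On a bin, let $\zeta=(\xi,T)$ consist of its sign and the hit counts of its $d$ arrays.

Apply Lemma 2.1 for each sign, and then Step 1 to each axis in turn. With probability tending to $1$, every box $R$ made of bins satisfies
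$$\int_R(w(\zeta)-\theta)\le\varrho:=e^{-\kappa s}+db^{-1/5}. \tag{8}$$

All moments of $T$ are bounded uniformly in $M$. Hence for $\varphi\in\Phi$ the mean of $\int\varphi(\zeta)$ tends to $\mathbb E\varphi$. Its variance is $O(1/b)$, because bins sharing no interval are independent. We may therefore fix a $\zeta$ satisfying both (8) and property 1.

For property 2, note that $\binom T\alpha$ counts sets of hits with $\alpha_a$ hits in row $a$. Specifying the sign, at most $L$ positions, and the common symbol at each position defines a box. There are at most $2(1+rsM)^L\le k$ such boxes. Every positive polynomial of degree at most $L$ in $\zeta$ is a nonnegative combination of their indicators.

For property 3, write $V=\sum_{i\le K}\lambda_i\prod_ju_{i,j}$, where $\lambda$ is a probability vector and the $u_{i,j}$ are densities. For small $a$ and large $b,k$, the hypothesis gives $K\le\varrho^{-1/(4d)}$. Put $\Lambda=\varrho^{-1/(2d)}$ and $G=\prod_j\{\max_iu_{i,j}\le\Lambda\}$. By Markov's inequality, $G^c$ has measure at most $dK/\Lambda\le d\varrho^{1/(4d)}\le\theta$.

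The function $\mathbf 1_G\prod_ju_{i,j}$ is the integral over $t\in[0,\Lambda]^d$ of the indicator of the box $G\cap\prod_j\{u_{i,j}>t_j\}$. So (8) gives
$$\int_G(w(\zeta)-\theta)V\le\Lambda^d\varrho=\sqrt\varrho\le\theta.$$
Since $\int_GV\le1$, property 3 follows. ∎

### Proof of Lemma 2.3

We give two examples. Each consists of a test function $w$, a function $g_0$ with $|g_0|\le2$, a background $h$, and polynomials $f_1,\dots,f_m$ of degree at most $L_c$. They have the following properties.

- $h=\sum_{\alpha\in\mathcal A}\binom t\alpha$, for a set $\mathcal A\ni0$ of multi-indices of degree at most $L_c$.
- For each sign, the Newton coefficients of each $f_i$ are supported on $\mathcal A$.
- $\mathbb E[wh]=0$.

The first two properties imply that $h\ge1$, that $|f_i|\le Ch$ for a constant $C$, and that $h+\delta f_i$ is a positive polynomial for small $\delta$.

Given $\delta$ and $D$, apply Lemma 2.2 with a small $\theta$ to be chosen last. Let $\Phi$ contain $h$, $h^{D+1}$, $wh$, $wg_0$, all $f_i-g_0$ and $|f_i-g_0|$, and the indicators $\mathbf 1_{S_i}$ of Example 2. Put
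$$N=\int(h+\delta g_0)(\zeta),\qquad g=\frac{(h+\delta g_0)(\zeta)}N,\qquad q_i=\frac{(h+\delta f_i)(\zeta)}N,\qquad\omega=\frac\delta N.$$
For $\delta\le1/4$ we have $h/2\le h+\delta g_0\le3h/2$. Thus $N$ lies between two positive constants depending only on $c$, and part 1 of the lemma follows. Each $q_i$ has rank at most $k$.

Let $V$ be as in part 2. Since $w$ has finite support, $w(\zeta)g$ is bounded by a constant. Lemma 2.2 therefore gives
$$\int_{\{w(\zeta)\ne0\}}|V-g|\ge\int_Gw(\zeta)(g-V)\ge\omega\,\mathbb E[wg_0]-O(\theta). \tag{9}$$
Define the margin
$$\Delta_i=(1-2\pi)\|V-q_i\|+\|g-q_i\|-c\big(\|g-q_i\|+\big|\|q_i\|-1\big|\big).$$
It suffices to show that $\Delta_i\ge c'\omega-O(\theta)$ for a third of the indices, where $c'>0$ depends only on $c$. We then take $\theta$ small relative to $\delta$.

**Example 1: $c<2.15$.** Take $r=1$, $m=3$, and
$$h=1+t,\qquad f_1=\xi t,\quad f_2=\xi(2-t),\quad f_3=0,\qquad g_0=\xi\,\mathbf 1(t=1).$$
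Let $w=w_2$ when $\xi=1$, and $w=w_3$ when $\xi=-1$. Then $\mathbb E[wh]=0$ by (3). Since $w_2(1)=1$ and $w_3(1)=-1/2$, we have $\mathbb E[wg_0]=3/(4e)$. Also $\mathbb E(f_i-g_0)=0$, and
$$\sum_i\mathbb E|f_i-g_0|=2\,\mathbb E|Z-1|+P(Z=1)=5/e.$$
The function $g_0$ is the pointwise median of the $f_i$, so $g$ is the pointwise median of the $q_i$. Hence
$$\sum_i|V-q_i|\ge\sum_i|g-q_i|+|V-g|.$$
Together with (9), this gives
$$\sum_i\Delta_i\ge\frac{5\omega}e\Big(\frac{23}{20}(1-2\pi)+1-c\Big)-O(\theta).$$
The bracket is positive for small $\pi$, so one of the three indices has the required margin.

**Example 2: $c\ge2.15$.** Let $r=\lceil\log_2(20/(3-c))\rceil$, $L=10r$, $\pi=2^{-r}$ and $u=2e^{-r}$. Nothing in this example depends on $\xi$. Write $\mathbf e=(1,\dots,1)$, and take
$$w=w_{\mathbf e},\qquad h=\sum_{|\alpha|\le L,\ \alpha\ne\mathbf e}\binom t\alpha,\qquad g_0=-2\cdot\mathbf 1(t=\mathbf e).$$
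The function $w$ equals $\pm1$ on the cube $\{0,1\}^r$ and vanishes elsewhere. We have $\mathbb E[wh]=0$ by (3), and $\mathbb E[wg_0]=u$.

Split the cube into $m=2^{r-1}$ pairs $S_i$ of points that differ in the last coordinate. Put $\varphi_i=g_0-w\mathbf 1_{S_i}$. Then
$$\widehat\varphi_i(\mathbf e)=-2+2=0,\qquad\mathbb E(\varphi_i-g_0)=0,\qquad\mathbb E|\varphi_i-g_0|=u.$$
Let $f_i$ be the Newton expansion of $\varphi_i$ truncated at degree $L$. It equals $\varphi_i$ when $|t|\le L$. Since $|\widehat\varphi_i(\alpha)|\le2\cdot2^{|\alpha|}$, we have $|f_i(t)|\le2\cdot3^{|t|}$. As $\varphi_i$ vanishes for $|t|>L$,
$$\mathbb E|f_i-\varphi_i|\le2\cdot2^{-L}\,\mathbb E6^{|Z|}=2\cdot2^{-10r}e^{5r}\le\pi u.$$
Up to errors $O(\theta)$, it follows that
$$\omega u\le\|g-q_i\|\le\omega u(1+\pi),\qquad\big|\|q_i\|-1\big|\le\omega u\pi.$$

Let $A_i$ be the integral of $|V-g|$ over the bins whose hit counts lie in $S_i$, and let $A=\sum_iA_i$. By (9), $A\ge\omega u-O(\theta)$. At least half of the indices have $A_i\le2A/m=4\pi A$.

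On the cube, $|q_i-g|$ equals $\omega$ on $S_i$ and $0$ elsewhere. So for these indices
$$\|V-q_i\|\ge(A-A_i)+(\omega u-A_i)-O(\theta)\ge\omega u(2-8\pi)-O(\theta).$$
Consequently
$$\Delta_i\ge\omega u\big((1-2\pi)(2-8\pi)+1-c(1+2\pi)\big)-O(\theta)\ge\omega u(3-c-18\pi)-O(\theta).$$
Our choice of $r$ makes $3-c-18\pi$ positive. ∎

### Proof of Lemma 2.4

Write $\wedge$ for the entrywise minimum.

**Step 1: a dominating tensor.** Start with $\nu=q_1$ for any $q_1\in Q$. While some $q\in Q$ satisfies $\|U\wedge(\nu+q)\|>\|U\wedge\nu\|+\varepsilon$, add $q$ to $\nu$. This ends with $\nu=q_1+\dots+q_l$, where $l\le1+1/\varepsilon$.

Entrywise,
$$U\wedge q-U\wedge\nu\wedge q\le U\wedge(\nu+q)-U\wedge\nu.$$
Let $U'=U\wedge\nu+(1-\|U\wedge\nu\|)q_1$. This is a probability tensor with $U'\le2\nu$. Probability tensors satisfy $\|U-q\|=2-2\|U\wedge q\|$, so
$$\|U'-q\|\le\|U-q\|+2\varepsilon\qquad\text{for all }q\in Q. \tag{10}$$

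**Step 2: a bounded number of corrections.** Let $Q'=\{q\wedge2\nu:q\in Q\}\cup\{0,2\nu\}$ and $\lambda=\varepsilon/l$. Start from $V=0$. While some $y\in Q'$ satisfies $\|V-y\|>\|U'-y\|+2\varepsilon$, replace $V$ by
$$V^+=\operatorname{median}(V-\lambda\nu,\ y,\ V+\lambda\nu).$$
Each entry of $V^+$ lies between those of $V$ and $y$, so $0\le V\le2\nu$ throughout.

Entrywise, $V^+$ minimizes $v\mapsto2\lambda\nu|v-y|+(v-V)^2$. Strong convexity gives
$$(V^+-U')^2\le(V-U')^2-2\lambda\nu\big(|V^+-y|-|U'-y|\big).$$
Divide by $\nu$ and sum over its support. Since $\|V^+-V\|\le\varepsilon$, the potential $\sum(V-U')^2/\nu$ drops by at least $2\lambda\varepsilon$. It starts at no more than $2$, so there are at most $l/\varepsilon^2$ steps.

At termination, the choices $y=0$ and $y=2\nu$ give $|\|V\|-1|\le2\varepsilon$. Because $V,U'\le2\nu$, the difference $|V-q|-|U'-q|$ is unchanged when $q$ is replaced by $q\wedge2\nu$. With (10), this gives $\|V-q\|\le\|U-q\|+4\varepsilon$.

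The final $V$ is an admissible function of the elements of $Q$ that were used. This function is determined by $l$, the number of steps, and which of the three kinds of $y$ occurs at each step. For a given $\varepsilon$ there are finitely many possibilities. ∎

### Proof of Lemma 2.5

Assume $\varepsilon<1$, and scale $F$ to be $1$-Lipschitz in $\ell^1$. Then $F(z)\le|z|:=\sum_az_a$.

A *model of size $k$* is a random triple $(A,S,X)\in[m]\times[k]^d\times[b]^d$ with law $W_{a,S}\prod_jf_{j,S_j}(x_j)$, where $W$ is a probability tensor and the $f_{j,i}$ are probability vectors. Put $\nu_a(x)=P(A=a,X=x)$ and $\nu=(\nu_1,\dots,\nu_m)$. Concatenating the factors of $q_1,\dots,q_m$ gives a model of size $mk$ with $\nu_a=q_a/m$.

By homogeneity it is enough to approximate $F(\nu)$ within $O(\varepsilon)$, with rank $\exp(O(k^{1-1/d}))$, for every model of size $k$. Constants in rank and information bounds may depend on $F,d,\varepsilon$.

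Let $w_{j,i}=P(S_j=i)$, and let $\mu_j$ be the law of $X_j$. Define the *heavy sets* and the *defect* of the model by
$$H_{j,i}=\{x:w_{j,i}^{1/d}f_{j,i}(x)>2\mu_j(x)\},\qquad\beta=\sum_jP(X_j\in H_{j,S_j}).$$
We first treat models of small defect and then reduce the general case to them.

**Step 1: approximation within $\beta+5\varepsilon$.** Discard indices with $w_{j,i}=0$ and symbols with $\mu_j(x)=0$. Let $\mu=\prod_j\mu_j$, and put
$$\alpha_{j,i}=\frac{w_{j,i}^{1/d}f_{j,i}}{2\mu_j}\mathbf 1_{H_{j,i}^c}\in[0,1],\qquad\lambda_{a,S}=2^dW_{a,S}\prod_jw_{j,S_j}^{-1/d},$$
$$z_a(x)=\sum_S\lambda_{a,S}\prod_j\alpha_{j,S_j}(x_j),\qquad\Gamma(x)=\sum_{a,S}\lambda_{a,S}\sum_j\alpha_{j,S_j}(x_j).$$
Then $\mu z_a\le\nu_a$ and $\sum_a\|\nu_a-\mu z_a\|\le\beta$. Hence
$$\|F(\nu)-\mu F(z)\|\le\beta. \tag{11}$$
We have $\mathbb E\,w_{j,S_j}^{-1}\le k$ and $\mathbb E\,\alpha_{j,i}(X_j)\le w_{j,i}^{1/d}/2$. Hölder's inequality therefore gives
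$$|z|\le2^dk,\qquad\mathbb E\,\Gamma(X)\le2^{d-1}\sum_j\mathbb E\prod_{j'\ne j}w_{j',S_{j'}}^{-1/d}\le\Gamma_0:=2^{d-1}dk^{1-1/d}. \tag{12}$$

By Bernstein approximation there is a homogeneous polynomial $\mathcal B$ with nonnegative coefficients, of degree $L=L(F,\varepsilon)\ge2$, such that $\mathcal B\le1$ and $|\mathcal B-F|\le\varepsilon$ on the simplex. Put $t_0=L/\varepsilon$ and
$$J(y)=\int_0^{t_0}\frac{t^{L-2}e^{-ty}}{(L-2)!}\,dt,\qquad G(z)=\mathcal B(z)J(|z|).$$
The number $y^{L-1}J(y)$ is the probability that a Gamma$(L-1)$ variable is at most $t_0y$. By Markov's inequality it lies in $[1-\varepsilon/y,1]$. Thus $G(z)\le|z|$ and $|G(z)-F(z)|\le\varepsilon|z|+\varepsilon$, so
$$\|\mu F(z)-\mu G(z)\|\le2\varepsilon. \tag{13}$$

The tensor $\mu\mathcal B(z)$ has rank at most $(mk^d)^L$. We approximate the remaining factor $J(|z|)$ by sampling separable tensors.

Let $\sigma$ be uniform among the vectors in $\{\pm1\}^d$ whose entries multiply to $-1$. Every product over a nonempty proper subset of its entries has mean zero. So for $\alpha_1,\dots,\alpha_d\in[0,1]$,
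$$\mathbb E\prod_j(1+\sigma_j\alpha_j)=1-\prod_j\alpha_j,\qquad\prod_j(1+\sigma_j\alpha_j)^2\le1+4^d\sum_j\alpha_j.$$
Draw $t$ uniformly from $[0,t_0]$. For each $(a,S)$ independently, draw a Poisson$(t\lambda_{a,S})$ number of independent copies of $\sigma$. Define the nonnegative separable tensor
$$\Xi(x)=\frac{t_0t^{L-2}}{(L-2)!}\prod_{(a,S,\sigma)\text{ drawn}}\ \prod_j\big(1+\sigma_j\alpha_{j,S_j}(x_j)\big).$$
A product of Poisson$(\lambda)$ many independent copies of a variable $Y$ has mean $e^{\lambda(\mathbb EY-1)}$. Therefore
$$\mathbb E\,\Xi=J(|z|),\qquad\mathbb E\,\Xi^2\le t_0^{2L}\exp(4^dt_0\Gamma).$$

Let $\bar\Xi$ be the average of $N$ independent copies of $\Xi$, and put $V=\mu\mathcal B(z)\bar\Xi$. At points where $\Gamma\le\Gamma_0/\varepsilon$, (12) gives
$$\mathbb E|V-\mu G(z)|\le\mu|z|\,(2^dk)^{L-1}t_0^L\exp\!\Big(\frac{4^dt_0\Gamma_0}{2\varepsilon}\Big)N^{-1/2}.$$
This is at most $\varepsilon\mu|z|$ for some $N=\exp(O(k^{1-1/d}))$. At the other points, $\mathbb E|V-\mu G(z)|\le2\mu G(z)\le2P(X=x)$. By (12) and Markov's inequality, these points contribute at most $2\varepsilon$ in total.

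Combining this with (11) and (13), some realization of $V$ is within $\beta+5\varepsilon$ of $F(\nu)$. Its rank is at most $N(mk^d)^L=\exp(O(k^{1-1/d}))$.

**Step 2: reducing the defect.** Call a finite-valued random variable $\tau$ a *separable observation* if
$$P(\tau=u\mid A,S,X)=\prod_j\phi_{u,j}(X_j)$$
for some nonnegative functions $\phi_{u,j}$. Conditioned on $\tau=u$, the triple $(A,S,X)$ is again a model of size $k$, with factors proportional to $f_{j,i}\phi_{u,j}$. We mark its quantities with a superscript $u$.

We claim that some separable observation satisfies
$$I(\tau;X)=O(k^{1-1/d}),\qquad\mathbb E\beta^\tau\le2d\varepsilon, \tag{14}$$
where $I$ denotes mutual information.

Put $\Psi^u=\sum_{j,i}(w^u_{j,i})^{1/d}$, which is at most $dk^{1-1/d}$. Choose $\tau$ within $\varepsilon/(2k)$ of the infimum, over separable observations, of
$$I(\tau;X)+\frac{16d}\varepsilon\,\mathbb E\Psi^\tau. \tag{15}$$
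Comparison with a constant observation gives the first half of (14).

Fix $(j,i)$. For a value $u$ of $\tau$, abbreviate $w=w^u_{j,i}$, $H=H^u_{j,i}$, $h=f^u_{j,i}(H)$ and $v=\mu^u_j(H)$. By the definition of $H$, we have $v\le w^{1/d}h/2$.

Whenever $h>\varepsilon$, append to $\tau$ a bit that equals $1$ if $X_j\in H$ and is a fair coin otherwise. The result is again a separable observation. We compute the change in (15), conditionally on $\tau=u$.

The information increases by at most $v\log2\le w^{1/d}h/2$.

By concavity, no term of $\Psi$ increases in expectation. The bit has law $P_0=\mathrm{Ber}((1+v)/2)$, and given $S_j=i$ it has law $P_1=\mathrm{Ber}((1+h)/2)$. Their total variation distance is $(h-v)/2\ge h/4$. We use Jensen's inequality and the bound $(\sum\sqrt{P_0P_1})^2\le1-\mathrm{TV}(P_0,P_1)^2$. The expected new value of the $(j,i)$ term is
$$w^{1/d}\,\mathbb E_{P_0}(P_1/P_0)^{1/d}\le w^{1/d}\Big(\sum\sqrt{P_0P_1}\Big)^{2/d}\le w^{1/d}\Big(1-\frac{h^2}{16d}\Big).$$

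The conditional decrease in (15) is therefore at least $w^{1/d}(h^2/\varepsilon-h/2)\ge wh/2$. Near-minimality of $\tau$ gives $\mathbb E[wh\,\mathbf 1(h>\varepsilon)]\le\varepsilon/k$.

The defect is the sum of $wh$ over the $dk$ pairs $(j,i)$. The terms with $h>\varepsilon$ contribute at most $d\varepsilon$ in expectation, and the others contribute at most $d\varepsilon$. This proves (14).

**Step 3: keeping few values of $\tau$.** Let $\rho_u(x)=P(\tau=u\mid X=x)/P(\tau=u)$. By homogeneity, $F(\nu^u)=\rho_uF(\nu)$.

Draw $u_1,\dots,u_{N'}$ independently from the law of $\tau$, and put $R=(I(\tau;X)+1)/\varepsilon$. Split each $\rho_u$ into its parts below and above $e^R$. Bound the variance of the first part and the mean of the second. Since $F(\nu)(x)\le P(X=x)$, this gives
$$\mathbb E\Big\|F(\nu)-\frac1{N'}\sum_lF(\nu^{u_l})\Big\|\le\sqrt{e^R/N'}+2P(\log\rho_\tau(X)>R).$$
The variable $\log\rho_\tau(X)$ has mean $I(\tau;X)$. Its negative part has mean at most $1$, because $x\log(1/x)\le1$. So the last probability is at most $\varepsilon$, and the whole bound is at most $3\varepsilon$ for $N'=\lceil e^R/\varepsilon^2\rceil$.

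Replace each $F(\nu^{u_l})$ by its approximation from Step 1. By (14), the expected total error is at most $(2d+8)\varepsilon$, and the rank is at most $N'\exp(O(k^{1-1/d}))=\exp(O(k^{1-1/d}))$. Choose a realization with at most this error, and rescale $\varepsilon$. ∎

### Proof of Theorem 2.1

Choose an integer $D\ge2$ with $\eta(D+1)>d$. Take $g,q_1,\dots,q_m$ from Lemma 2.3, with $\delta$ to be fixed below. The estimator takes values in $\mathcal H^{K^d}_{d,b}$. After dividing the constant $a$ of that lemma by $d$, part 2 applies to all its outputs. Below, $o(1)$ refers to $b\to\infty$, uniformly in the other parameters.

**Step 1: matching moments.** For $|u-1|\le C_1\delta$, let $\mu_u$ put mass $1-\pi$ at $u$ and mass $\pi$ at $u+(1-u)/\pi$. This law has mean $1$ and is supported within $C_1\delta/\pi$ of $1$. For small $\delta$ its support lies in $[0,2]$.

Let $\ell_0,\dots,\ell_D$ be the Lagrange polynomials for the nodes $x_l=2l/D$. By Taylor's theorem,
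$$e_l(u):=\int\ell_l\,d\mu_u-\ell_l(1)\qquad\text{satisfies}\qquad|e_l(u)|\le C_3\delta^2,$$
where $C_3$ depends only on $c$ and $D$. Put $\kappa=(D+1)C_3\delta^2$. Fix $\delta\le\delta_0$ so small that $C_1\delta\le\pi$, $\kappa\le1/2$ and $10\kappa\le c_1\delta/2$.

Let $\lambda_u$ be the measure $(1-\kappa)\mu_u$ plus an atom of mass $\kappa/(D+1)-(1-\kappa)e_l(u)\ge0$ at each node $x_l$. For every polynomial $\varphi$ of degree at most $D$, interpolation gives
$$\int\varphi\,d\lambda_u=(1-\kappa)\varphi(1)+\frac\kappa{D+1}\sum_l\varphi(x_l).$$
So the $\lambda_u$ are probability measures on $[0,2]$ with mean $1$, and their first $D$ moments do not depend on $u$.

**Step 2: random targets.** Divide the cube into $N=B^d$ equal cells. The functions $g$ and $q_i$ are constant on each cell. Let $\tilde p_i$ equal $gY$ on each cell, where $Y\sim\lambda_{q_i/g}$ independently across cells. For every fixed $V\in\mathcal H_{d,b}$, the triangle inequality gives
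$$\mathbb E\|V-\tilde p_i\|\ge(1-2\pi)\|V-q_i\|+\|g-q_i\|-4\kappa.$$
Also $\mathbb E\|q_i-\tilde p_i\|\le\|g-q_i\|+2\kappa$ and $\mathbb E\|\tilde p_i\|=1$.

Each of these norms is a sum of independent terms, one per cell, with ranges at most $2g/N$. By Hoeffding's inequality, it deviates from its mean by more than $\theta$ with probability at most $2\exp(-\theta^2N/(2\int g^2))$, and $\int g^2$ is bounded. By (2), for fixed $\theta$ the class $\mathcal H^{K^d}_{d,b}$ has a $\theta$-net whose size has logarithm $O(bK^d)=o(N)$.

Let $p_i=\tilde p_i/\|\tilde p_i\|\in\mathcal H_{d,B}$, defined arbitrarily if $\tilde p_i=0$. A union bound shows that, with probability $1-o(1)$, we have $\|\tilde p_i\|=1+o(1)$ and
$$\|V-p_i\|\ge(1-2\pi)\|V-q_i\|+\|g-q_i\|-4\kappa-o(1)\quad\text{for all }V\in\mathcal H^{K^d}_{d,b},$$
$$\min_{q\in\mathcal H^k_{d,b}}\|p_i-q\|\le\|g-q_i\|+\big|\|q_i\|-1\big|+2\kappa+o(1).$$
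Put $\varepsilon=c_1\delta/4$. On this event, and for large $b$, every output $V$ that satisfies (4) for the index $i$ also satisfies
$$\|V-p_i\|>c\min_{q\in\mathcal H^k_{d,b}}\|p_i-q\|+\varepsilon. \tag{16}$$

**Step 3: the index cannot be detected.** Observe a Poisson process with intensity $4B^{d-\eta}\tilde p_i$. Order its points at random, and let $V$ be the output of the estimator on the first $n$. If there are fewer than $n$ points, which has probability $o(1)$, use a fixed output. Given $\tilde p_i$ and that there are enough points, the estimator receives $n$ independent samples from $p_i$.

After averaging over $\tilde p_i$, the cell counts are independent. A count has generating function $\mathbb Ee^{yY(z-1)}$, where $y=4B^{-\eta}g$. For two indices $i$ and $i'$, the expansions in powers of $z-1$ agree through order $D$. When $4y\le1$, the laws of the two counts therefore differ in total variation by at most
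$$\sum_{l>D}\frac{(4y)^l}{l!}\le(4y)^{D+1}.$$
The final bound is trivial when $4y>1$. Given the counts, the points are uniform within their cells. Summing over cells, the laws of the observations under $i$ and $i'$ differ by at most
$$B^d(16B^{-\eta})^{D+1}\int g^{D+1}=o(1).$$

Every output satisfies (4) for at least a third of the indices. So there is an $i$ for which (4) has probability at least $1/3$ when the data come from index $1$. It then has probability at least $1/3-o(1)$ when the data come from index $i$.

By Step 2, under index $i$ there is probability at least $1/3-o(1)\ge1/4$ that enough points are observed and (16) holds. Hence the estimator fails with probability at least $1/4$ for some realization of $p_i$. ∎
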